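# Order-Optimal Cubic Networks on Closed Manifolds and Hybrid Linear-Quadratic Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which manifolds are limits of sparse networks with equal weights, and how fast the limit can be approached. For every closed connected smooth Riemannian manifold of dimension $p\ge2$ and every large even $N$, an unweighted 3-regular graph with $N$ nodes and edges of length $\mathcal O(N^{-1/p})$ is constructed. Its rescaled Laplacian reproduces each fixed Laplace–Beltrami eigenvalue, and the resolvent on smooth data, with error $\mathcal O(N^{-2/p})$. The order of the resolvent error is shown to be optimal among all undirected networks with $N$ nodes, whatever their degrees and nonnegative weights. One directed long-range link per node is then added to realize linear-quadratic mean field games with hybrid local-global interactions. For smooth data, and on any horizon where the limit system is uniquely solvable, the equilibrium mean states converge at the nodes with root-mean-square error $\mathcal O(N^{-2/p}\log^2N)$.

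## 1 Introduction

Mean field game theory [1, 2] replaces a large strategic population by a continuum, and graphon mean field games [3] extend this to dense networks. For networks of bounded degree, Huang and Caines [4] couple neighboring clusters through a graph Laplacian and obtain a diffusive limit, called Laplexion dynamics. Their analysis is carried out on the ring and the flat torus. Zhang [5] formulates the linear-quadratic model on a closed manifold and superposes random long-range links. For $p\le3$ and short horizons, the error bounds in [5] are $\mathcal O((\log N)^{-1/2})$ with logarithmic out-degree and at best $\mathcal O(N^{-2/(5p)})$ with out-degree of order $N$.

The manifold theory assumes that suitable local networks are given. Assumption 1 of [5] asks for graphs with equal weights and edges of length $\mathcal O(N^{-1/p})$ whose edge vectors are nearly centered and isotropic at every node. No curved example is given there. Bending a lattice does not produce one: if a lattice with a fixed stencil is mapped into the manifold by a fixed smooth map, isotropy forces the pulled-back metric to be constant. It is therefore unclear whether the continuum game on a curved manifold describes any sparse network with equal weights.

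The discretizations known in spectral geometry do not settle this. Unweighted nets of bounded degree recover the eigenvalues up to a constant factor [6]. Convergence theorems for proximity graphs on manifolds let the degree diverge [7, 8]. For instance, the bound in [7] is at best of order $N^{-1/(2p)}$, with degrees of order $N^{1/2}$. Homogenization reaches bounded mean degree for random point clouds in Euclidean domains [9]. Finite elements [10] are accurate to second order, but they use real edge weights, possibly negative, and unequal node masses.

This paper proves three results for closed connected smooth manifolds of dimension $p\ge2$.

1. Every such manifold is a limit of unweighted cubic graphs with equal node masses. The error is $\mathcal O(N^{-2/p})$ for the resolvent on smooth data and for each fixed eigenvalue (Theorem 1). This is the accuracy of the square lattice on a flat torus. A connected graph of smaller maximal degree is a path or a cycle.
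2. With one deterministic long-range link per node, these graphs realize the hybrid game of [5] with nodal error $\mathcal O(N^{-2/p}\log^2N)$ in the mean states. This requires smooth data and unique solvability of the limit system (Theorem 2).
3. No undirected network with nonnegative weights improves the order $N^{-2/p}$, either for the resolvent or for games without global coupling (Theorem 3).

Thus neither weights nor large degrees improve the order at which an undirected network can reproduce diffusion on a manifold. Optimal spherical designs [11] give an analogous statement for numerical integration.

The main difficulty is that a weight of accuracy $N^{-2/p}$ carries about $\log N$ bits, whereas the number of nodes may grow only by a constant factor. The weights are therefore rounded coarsely inside small blocks. The effect of this rounding on quadratic polynomials is cancelled exactly by adjusting the weights on the block walls. The adjusted weights are rounded more finely and corrected on the walls of larger blocks, and so on. Only a fraction $\mathcal O(2^{-j})$ of the edges needs a number of bits of order $j$.

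Several ingredients come from earlier work. Resistances are encoded by continued fractions, as in [12]. Degrees are reduced by the spike and bridge operations of [13]. The block correction resembles a neutral inclusion [14], and the placement of nodes resembles the use of harmonic coordinates [15]. The long-range links are chosen by Beck–Fiala rounding [16]. The lower bound uses an argument of Stein type [17]; a periodic counterpart is the sign of the Burnett coefficient [18].

Section 2 fixes notation. Section 3 presents the networks, Section 4 recalls the game, and Section 5 proves the upper and lower error bounds. Section 6 concludes. The cubic graphs are constructed in Appendices A–D.

## 2 Preliminaries

Throughout, $(\mathcal M,g)$ is a closed connected smooth Riemannian manifold of dimension $p\ge2$, scaled to have volume one. The eigenvalues of $-\Delta_g$ are $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $\varphi_k$. Write $\mathbf R\triangleq(I-\Delta_g)^{-1}$. Constants $C$ are independent of $N$ and may change from line to line.

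On a finite set, $\langle\cdot,\cdot\rangle$ is the standard inner product, $*$ denotes transposition, and $|\cdot|_\infty$ is the largest absolute entry of a vector or matrix. For $N$ nodes at positions $\alpha_v\in\mathcal M$, put
$$
P_Nf(v)\triangleq f(\alpha_v),\qquad \langle\phi,\psi\rangle_N\triangleq N^{-1}\langle\phi,\psi\rangle,\qquad \|\phi\|_N^2\triangleq\langle\phi,\phi\rangle_N .
$$

Symmetric weights $w_{ik}$ define the Laplacian matrix $B\phi(i)=\sum_kw_{ik}(\phi_i-\phi_k)$. Every symmetric matrix with zero row sums has this form, with real weights. The increment of $\phi$ along an edge is written $\nabla\phi$.

A *flow* is an antisymmetric function $\Phi$ on oriented edges, and $\operatorname{div}\Phi(i)\triangleq\sum_k\Phi_{ik}$. Routing along a spanning tree gives the following fact.

**(F)** A function with sum zero that is supported in a connected subgraph is the divergence of a flow on that subgraph, bounded by the $\ell^1$ norm of the function.

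## 3 Cubic Graph Model

### 3.1 Local Graph Interaction

For a graph $\mathcal G^N$ with $N$ nodes and a constant $c_*>0$, define
$$
\mathbf L_N\phi(v)\triangleq c_*N^{2/p}\sum_{v'\sim v}\big(\phi(v')-\phi(v)\big),\qquad \mathbf R_N\triangleq(I-\mathbf L_N)^{-1}.
$$
Let $\lambda_0^N\le\lambda_1^N\le\cdots$ be the eigenvalues of $-\mathbf L_N$, and put $\|\phi\|_{N,1}^2\triangleq\langle\phi,(I-\mathbf L_N)\phi\rangle_N$.

**Theorem 1.** *There are constants $c_*,C,N_0$, depending only on $(\mathcal M,g)$, with the following property. For every even $N\ge N_0$ there is a simple connected 3-regular graph $\mathcal G^N$ on $N$ distinct points of $\mathcal M$, with adjacent points at distance at most $CN^{-1/p}$, such that for all $f\in C^5(\mathcal M)$,*
$$
\|\mathbf R_NP_Nf-P_N\mathbf Rf\|_N\le CN^{-2/p}\|f\|_{C^5},\tag{1}
$$
$$
\Big|\frac1N\sum_vf(\alpha_v)-\int_{\mathcal M}f\,dV_g\Big|\le CN^{-2/p}\|f\|_{C^5}.\tag{2}
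$$
*Moreover, $|\lambda_k^N-\lambda_k|\le C_kN^{-2/p}$ for each fixed $k$ and $N>k$.*

Two further properties of these graphs are needed for the game.

**Lemma 1.** *The graphs in Theorem 1 can be chosen so that $\max_v\mathbf R_N(v,v)\le CN^{-2/p}\log N$ and, for every $k\ge1$,*
$$
\limsup_{N\to\infty}\ \sup_{\|\phi\|_{N,1}\le1}\operatorname{dist}_{\|\cdot\|_N}\big(\phi,\operatorname{span}\{P_N\varphi_l:l<k\}\big)\le C\lambda_k^{-1/2}.\tag{3}
$$

Both statements are proved in Appendix D.

**Remark 1.** Theorem 1 replaces Assumption 1 of [5]; it does not verify it. The edges of $\mathcal G^N$ are short, but nearby nodes need not be adjacent, and individual neighborhoods are not isotropic. Errors are measured at the nodes, whereas [5] uses a piecewise constant extension to $\mathcal M$.

### 3.2 Global Directed Graph Interaction

**Assumption 1.** The kernel $K$ is smooth and nonnegative on $\mathcal M\times\mathcal M$, and $\int K(\alpha,\beta)\,dV_g(\beta)=1$ for all $\alpha$.

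Define
$$
\mathbf Gf(\alpha)\triangleq\int K(\alpha,\beta)f(\beta)\,dV_g(\beta),\qquad \bar M_{vv'}\triangleq\frac{K(\alpha_v,\alpha_{v'})}{\sum_{v''}K(\alpha_v,\alpha_{v''})}.
$$
By (2), for large $N$ the matrix $\bar M$ is row-stochastic with entries at most $C/N$, and
$$
|\bar MP_Nf-P_N\mathbf Gf|_\infty\le CN^{-2/p}\|f\|_{C^5}.\tag{4}
$$

A row-stochastic matrix with entries in $\{0,1\}$ describes a directed graph with one outgoing link per node. Loops are allowed, as in [5].

**Proposition 1.** *Under Assumption 1, there is such a matrix $M^{[N]}$, with column sums at most $C$, for which*
$$
\|\mathbf R_N(M^{[N]}-\bar M)P_Nf\|_N\le CN^{-2/p}(\log N)^2\|f\|_{C^s}
$$
*for all $f\in C^s(\mathcal M)$. The integer $s$ depends only on $p$.*

*Proof.* Start from $\bar M$ and proceed in rounds. Suppose the current matrix $M$ has $n\ge1$ fractional entries, meaning entries in $(0,1)$. Let $S$ be the set of rows containing them. Each such row contains at least two, so $|S|\le n/2$.

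Consider the matrices $M'$ obtained by varying the fractional entries in $[0,1]$ under three sets of constraints:

- The row sums are preserved.
- The sum of every column with at least 10 fractional entries is preserved.
- For each $l\ge1$, the vector $\zeta_l=(M'-M)P_N\varphi_l\in\mathbb R^S$ is orthogonal to the first $\min\{|S|,\lfloor n/(10l^2)\rfloor\}$ right singular vectors of $\mathbf R_N|_{\mathbb R^S}$.

There are at most $n/2+n/10+n/6<4n/5$ equations, and $M$ satisfies them. A vertex $M'$ of the resulting polytope has fewer than $4n/5$ fractional entries. The procedure therefore ends after $\mathcal O(\log N)$ rounds. A column sum stays fixed until the column has fewer than 10 fractional entries, and afterwards it rises by less than 10.

Put $\omega=\max_v\mathbf R_N(v,v)$. The sum of the singular values of $\mathbf R_N|_{\mathbb R^S}$ is at most
$$
\|\mathbf R_N^{1/2}\|_{HS}\,\|\mathbf R_N^{1/2}|_{\mathbb R^S}\|_{HS}\le\omega\sqrt{Nn}.
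$$
So the singular values that act on $\zeta_l$ are at most $10l^2\omega\sqrt{N/n}$. Since $\|\zeta_l\|_N\le2\|\varphi_l\|_\infty\sqrt{n/N}$, each round gives
$$
\|\mathbf R_N\zeta_l\|_N\le20\,l^2\omega\|\varphi_l\|_\infty .
$$
Constants contribute no error. By Weyl's law and Sobolev embedding, $\sum_ll^2\|\varphi_l\|_\infty|\int f\varphi_l|\le C\|f\|_{C^s}$ for large $s$. Sum over the rounds and bound $\omega$ by Lemma 1. ∎

## 4 LQG Hybrid Graph Mean Field Games

### 4.1 Model Setup

The game is that of [5], with the factor $1/2$ in front of $\Delta_g$ absorbed into $\gamma>0$. Each node $v$ carries an infinite cluster with mean state $\bar x_t(v)$. For a row-stochastic matrix $M$, put $z_t=M\bar x_t$. An agent at $v$ has dynamics
$$
dx_t=\big(ax_t+bu_t+cz_t(v)+\gamma\mathbf L_N\bar x_t(v)\big)dt+\sigma\,dw_t
$$
and minimizes
$$
\mathbb E\Big[\int_0^T\big(q_0(x_t-Hz_t(v)-\eta)^2+ru_t^2\big)dt+q_T(x_T-Hz_T(v)-\eta)^2\Big],
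$$
where $q_0,q_T\ge0$ and $r>0$. The Nash equilibrium is described by the system [5, Lemma 2]
$$
\begin{aligned}
\dot{\bar x}_t&=(a+cM+\gamma\mathbf L_N)\bar x_t-\tfrac{b^2}{r}\theta_t,&\bar x_0&=P_N\mathbf m_0,\\
-\dot\theta_t&=a\theta_t+q_0\big((I-HM)\bar x_t-\eta\big),&\theta_T&=q_T\big((I-HM)\bar x_T-\eta\big).
\end{aligned}\tag{5}
$$

To eliminate $\theta$, define
$$
(\mathcal Ty)_t\triangleq\frac{b^2}r\Big(q_Te^{a(T-t)}y_T+q_0\int_t^Te^{a(s-t)}y_s\,ds\Big),\qquad(\mathcal S_Ny)_t\triangleq\int_0^te^{(t-s)\gamma\mathbf L_N}y_s\,ds .
$$
Then (5) is equivalent to
$$
(I-\mathcal K_N)\bar x=e^{t\gamma\mathbf L_N}P_N\mathbf m_0+\eta\,\mathcal S_N\mathcal T\mathbf 1,\qquad\mathcal K_N\triangleq\mathcal S_N\big(a-\mathcal T+M(c+H\mathcal T)\big).\tag{6}
$$

### 4.2 Continuum Limit Dynamics

Define $\mathcal S$ and $\mathcal K$ in the same way, with $\Delta_g$ and $\mathbf G$ in place of $\mathbf L_N$ and $M$. The forward-backward PDE system of [5] becomes
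$$
(I-\mathcal K)\mathbf m=e^{t\gamma\Delta_g}\mathbf m_0+\eta\,\mathcal S\mathcal T\mathbf 1 .\tag{7}
$$

**Assumption 2.** The initial state $\mathbf m_0$ is smooth, and $I-\mathcal K$ is injective on $C([0,T];L^2(\mathcal M))$.

Injectivity is necessary for uniqueness in (7), and it holds for small $T$ [5, Theorem 1]. Call a trajectory *smooth* if it belongs to $C^1([0,T];C^k(\mathcal M))$ for every $k$.

**Lemma 2.** *Under Assumptions 1 and 2, equation (7) has a unique solution, and this solution is smooth.*

*Proof.* The operator $\mathcal S$ gains one Sobolev derivative. It also maps bounded trajectories in $L^2$ to trajectories that are uniformly Hölder continuous in time. Hence $\mathcal K$ is compact, and the Fredholm alternative applies. Iterating (7) gives $\mathbf m\in C([0,T];H^k)$ for all $k$. The differential form of (7) then gives the time derivative. ∎

## 5 Error Analysis in Sparse Limits

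**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal G^N$ be as in Theorem 1 and Lemma 1. Take $M$ to be either the one-link matrix $M^{[N]}$ or the weighted matrix $\bar M$. For all large even $N$, system (5) has a unique solution, and*
$$
\sup_{t\le T}\|\bar x_t-P_N\mathbf m_t\|_N\le C\epsilon_N,\qquad
\epsilon_N=\begin{cases}N^{-2/p}(\log N)^2,&M=M^{[N]},\\ N^{-2/p},&M=\bar M.\end{cases}
$$

*Proof.* Norms of trajectories are suprema over $[0,T]$. The matrix $M$ has bounded row and column sums, so $M$ and $\mathcal K_N$ are bounded uniformly in $N$.

*Consistency.* Let a smooth trajectory $y$ solve $\dot y=\gamma\Delta_gy+f$, and put $y^N=\mathbf R_NP_N(I-\Delta_g)y$. Then
$$
\mathbf L_Ny^N-P_N\Delta_gy=y^N-P_Ny .
$$
By (1), the right side and its time derivative are $\mathcal O(N^{-2/p})$. Duhamel's formula gives
$$
e^{t\gamma\mathbf L_N}P_Ny_0+\mathcal S_NP_Nf=P_Ny+\mathcal O(N^{-2/p}).\tag{8}
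$$

Now let $y$ be any smooth trajectory. Put $\zeta=(M-\bar M)P_N(c+H\mathcal T)y$ and $\xi=\mathbf R_N\zeta$. By Proposition 1, both $\xi$ and $\dot\xi$ are $\mathcal O(\epsilon_N)$. Integration by parts yields
$$
\mathcal S_N\zeta=\mathcal S_N\xi+\gamma^{-1}\big(\xi-e^{t\gamma\mathbf L_N}\xi_0-\mathcal S_N\dot\xi\big)=\mathcal O(\epsilon_N).
$$
Together with (4) and (8), this shows that
$$
\mathcal K_NP_Ny-P_N\mathcal Ky=\mathcal O(\epsilon_N).\tag{9}
$$

*Stability.* Suppose that, along a subsequence, $\|e^N\|=1$ and $(I-\mathcal K_N)e^N\to0$. By the spectral theorem, the trajectories $\mathcal K_Ne^N$ are bounded in $\|\cdot\|_{N,1}$ and are uniformly $\frac12$-Hölder in time for $\|\cdot\|_N$. By (2), any fixed finite family of the vectors $P_N\varphi_l$ is asymptotically orthonormal.

Apply the Arzelà–Ascoli theorem to the coefficients of $\mathcal K_Ne^N$ along these vectors, and control the remainder by (3). This gives a further subsequence and an $e\in C([0,T];L^2)$ with the following property. For every $\delta>0$ there is a smooth $y$ such that
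$$
\|e-y\|\le\delta,\qquad\limsup_N\|e^N-P_Ny\|\le\delta .
$$
By (2) and (9), $\|y\|\ge1-\delta$ and $\|(I-\mathcal K)y\|\le C\delta$. Hence $e\ne0$ and $(I-\mathcal K)e=0$, contrary to Assumption 2.

So $I-\mathcal K_N$ is uniformly bounded below for large $N$. Since $\mathcal K_N$ is compact, $I-\mathcal K_N$ is invertible.

Finally, (6)–(9) give $(I-\mathcal K_N)(\bar x-P_N\mathbf m)=\mathcal O(\epsilon_N)$, which proves the bound. ∎

**Remark 2.** Theorem 2 concerns mean states. With one link per node, $\theta_t(v)$ depends on the particular target of $v$, and no nodal convergence of the controls is claimed.

For the lower bound, an *undirected network* consists of $N$ points $\alpha_v\in\mathcal M$, masses $\mu_v>0$ of total one, and symmetric weights $w_{vv'}\ge0$. Its generator is
$$
L\phi(v)=\mu_v^{-1}\sum_{v'}w_{vv'}\big(\phi(v')-\phi(v)\big).
$$
There is no restriction on degrees, edge lengths or the size of the weights. Note that $\|\cdot\|_{\ell^1(\mu)}\le\|\cdot\|_{\ell^2(\mu)}$.

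**Theorem 3.**

1. *There are a finite set $\mathcal F\subset C^\infty(\mathcal M)$ and a constant $C$, depending only on $(\mathcal M,g)$, such that every undirected network with $N$ nodes satisfies*
$$
\max_{f\in\mathcal F}\|(I-L)^{-1}P_Nf-P_N\mathbf Rf\|_{\ell^1(\mu)}\ge C^{-1}N^{-2/p}.
$$
2. *Fix game parameters with $c=H=\eta=0$. There are finitely many smooth initial states and a constant $C$ with the following property. For every undirected network with $N$ nodes, the solution of (5) with $L$ in place of $\mathbf L_N$ satisfies $\sup_t\|\bar x_t-P_N\mathbf m_t\|_{\ell^1(\mu)}\ge C^{-1}N^{-2/p}$ for at least one of these states.*

*Proof.* Fix a smooth embedding $\iota=(F^1,\dots,F^d):\mathcal M\to\mathbb R^d$. Let $\mathcal U$ be the set of monomials in $\iota$ of degree at most four, and take $\mathcal F=(I-\Delta_g)\mathcal U$. Denote the maximum in part 1 by $\epsilon$; it may be assumed that $\epsilon\le1$. The symbol $P_N$ is omitted below, and $\mu(\cdot)$ denotes the average.

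For $u\in\operatorname{span}\mathcal U$, put $\tilde u=(I-L)^{-1}(u-\Delta_gu)$. Then $L\tilde u-\Delta_gu=\tilde u-u$. This function is bounded by the maximum principle, and it is $\mathcal O(\epsilon)$ in $\ell^1(\mu)$. In any product of bounded factors, $\tilde u$ and $L\tilde u$ can thus be replaced by $u$ and $\Delta_gu$ with an $\ell^1$ error $\mathcal O(\epsilon)$. Also $\mu(\Delta_gu)=\mathcal O(\epsilon)$, because $\mu(L\tilde u)=0$.

*Step 1: a fourth-moment identity.* Write $\mathcal E(\phi,\psi)=\sum_ew_e\nabla\phi\nabla\psi=-\mu(\phi L\psi)$. Let $F$ be a coordinate of $\iota$ or a sum of two, and put $X=\tilde F$ and $Y=\widetilde{F^2}$. The identity $(x-y)^4=4(x^3-y^3)(x-y)-3(x^2-y^2)^2$ gives
$$
\begin{aligned}
\sum_ew_e(\nabla X)^4+3\mathcal E(X^2-Y,X^2-Y)&=\mu\big(-4X^3LX+6X^2LY-3YLY\big)\\
&=\mu\big(-4F^3\Delta_gF+3F^2\Delta_g(F^2)\big)+\mathcal O(\epsilon)\\
&=\tfrac12\mu\big(\Delta_g(F^4)\big)+\mathcal O(\epsilon)=\mathcal O(\epsilon).
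\end{aligned}
$$
Both terms on the left are nonnegative.

From now on let $X=(\tilde F^1,\dots,\tilde F^d)$ and $Z^{ij}=X^iX^j-\widetilde{F^iF^j}$. Since $\sum_ew_e|\nabla X|^2\le C$, the Cauchy–Schwarz inequality and polarization give
$$
\sum_ew_e|\nabla X|^3\le C\sqrt\epsilon,\qquad\mathcal E(Z^{ij},Z^{ij})\le C\epsilon .
$$

*Step 2: equidistribution.* For $\phi\in C^3_b(\mathbb R^d)$, expand $0=\mu(L[\phi(X)])$ by Taylor's formula. With summation over repeated indices,
$$
\mu\Big(\partial_i\phi(X)LX^i+\tfrac12\partial_{ij}\phi(X)\big[L(X^iX^j)-X^iLX^j-X^jLX^i\big]\Big)=\mathcal O(\sqrt\epsilon\,\|\phi\|_{C^3}).
$$
The square bracket equals $LZ^{ij}+2g(dF^i,dF^j)$ up to $\mathcal O(\epsilon)$ in $\ell^1(\mu)$. The contribution of $LZ^{ij}$ is bounded by
$$
|\mathcal E(\partial_{ij}\phi(X),Z^{ij})|\le C\sqrt\epsilon\,\|\phi\|_{C^3}.
$$
In the remaining terms, replace $X$ by $\iota$ and $LX$ by $\Delta_g\iota$, and use the chain rule. Every $C^3$ function on $\mathcal M$ extends to $\mathbb R^d$ with comparable norm, so
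$$
|\mu(\Delta_g\phi)|\le C\sqrt\epsilon\,\|\phi\|_{C^3}\qquad\text{for all }\phi\in C^3(\mathcal M).\tag{10}
$$

*Step 3: a test function.* Let $s$ be a small fixed multiple of $N^{-1/p}$, so that the $3s$-neighborhood of the nodes has volume at most $1/2$. Mollification gives $\psi:\mathcal M\to[0,1]$ that is supported in this neighborhood, equals one at the nodes, and satisfies $\|\psi\|_{C^k}\le Cs^{-k}$ for $k\le2$.

Solve $\Delta_g\phi=\psi-\int\psi$ with $\int\phi=0$. Interpolation and Schauder estimates give
$$
\|\phi\|_{C^3}^2\le C\|\phi\|_{C^{2,1/2}}\|\phi\|_{C^{3,1/2}}\le Cs^{-1/2}s^{-3/2}.
$$
Since $\mu(\Delta_g\phi)\ge1/2$, estimate (10) forces $\epsilon\ge s^2/C$. This proves part 1.

*Step 4: the game.* On an eigenspace with eigenvalue $-\lambda\le0$, the solution of (5) satisfies $\theta=\Pi\bar x$, where
$$
-\dot\Pi=(2a-\gamma\lambda)\Pi-\tfrac{b^2}r\Pi^2+q_0,\qquad\Pi_T=q_T .
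$$
The same holds for the limit system. By comparison, $0\le\Pi\le C$ uniformly in $\lambda$. Hence both systems are uniquely solvable, and the map $\mathbf m_0\mapsto\int_0^T\mathbf m_t\,dt$ multiplies $\varphi_l$ by a number that is at least $C^{-1}(1+\lambda_l)^{-1}$. Each $u\in\mathcal U$ is therefore the image of a smooth initial state.

For that state, let $\epsilon'$ be the error in part 2 and put $y=\int_0^T\bar x_t\,dt$. Then
$$
\gamma Ly=\bar x_T-\bar x_0-\int_0^T\big((a-\mathcal T)\bar x\big)_t\,dt,
$$
and $\gamma\Delta_gu$ is given by the same formula with $\mathbf m$. Thus $y-u$ and $Ly-\Delta_gu$ are $\mathcal O(\epsilon')$ in $\ell^1(\mu)$. Since $(I-L)^{-1}$ is a contraction on $\ell^1(\mu)$, it follows that $\|\tilde u-u\|_{\ell^1(\mu)}\le C\epsilon'$. Part 2 now follows from part 1. ∎

## 6 Conclusion

Every closed connected smooth manifold of dimension $p\ge2$ is a limit of unweighted cubic networks, and these networks attain the best resolvent accuracy, of order $N^{-2/p}$, available to any undirected network. With one more link per node they realize the mean states of smooth, uniquely solvable hybrid games at the same order, up to a factor $\log^2N$.

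Two questions are left open. One is whether this logarithmic factor can be removed. The other is whether the pointwise moment assumption of [5] can hold on a curved manifold.

## Appendix A. A Weighted Reference Network

The appendices do not involve the game, and they reuse its letters. The mesh size $h$ is small, and constants are independent of $h$. Fix a finite atlas with uniformly smooth charts such that every set of small diameter lies in one convex coordinate patch. Polynomials are understood in a chart.

**Cells and masses.** Partition $\mathcal M$ into the Voronoi cells $A$ of a maximal $h$-separated set, and assign a chart to each cell. Each cell contains a ball of radius $h/2$ and lies in a ball of radius $h$. After rescaling by $h$, the usual norms on polynomials of bounded degree on $A$ are therefore uniformly equivalent.

Cut $A$ by a coordinate grid of mesh $\varepsilon h$, and discard the pieces of volume less than $\varepsilon^{p+1}h^p$. Choose a node $x_i$ in each remaining piece, and let $\omega_i$ be the volume of the piece. For a polynomial $q$ of degree at most 12 in any chart containing $A$,
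$$
\Big|\sum_{x_i\in A}\omega_iq(x_i)-\int_Aq\Big|\le C\varepsilon h^p\sup_A|q| .
$$
Fix $\varepsilon$ small. Then $\sum\omega_iq(x_i)^2$ is comparable to $\int_Aq^2$ in degree at most six. Riesz representation gives a polynomial $q_0$, with $|q_0|\le1/2$ on $A$, such that $m_i=h^{-p}\omega_i(1+q_0(x_i))$ satisfies
$$
h^p\sum_{x_i\in A}m_iq(x_i)=\int_Aq\qquad(\deg q\le6\text{ in the assigned chart}).\tag{11}
$$
Thus $C^{-1}\le m_i\le C$, $\sum_im_i=h^{-p}$, and each cell has boundedly many nodes.

Let $V$ be the set of all nodes. Functions on $\mathcal M$ are identified with their restrictions to $V$. Two cells are *adjacent* if their closures meet. A pair of nodes is *short* if the two nodes lie in equal or adjacent cells.

**Lemma 3.** *Let $S$ be the node set of a family of cells that is connected under adjacency, lies in one chart, and has diameter at most $\ell h$, with $\ell\ge1$. Let $E$ be a symmetric matrix on $S$ with zero row sums. There is a symmetric matrix $E^\sharp$, with off-diagonal entries only on short pairs, such that*
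$$
E^\sharp q=Eq\quad\text{for }\deg q\le2,\qquad|E^\sharp|_\infty\le C\ell^C|E|_\infty .
$$

*Proof.* Let $\pi_A\phi$ be the least-squares quadratic fit to $\phi$ on the nodes of $A$, evaluated on all of $S$. The matrix $\pi_A$ has entries $\mathcal O(\ell^2)$.

Take a spanning tree of the cells, with root $A_0$. Let $A'$ be the parent of $A$, with $A_0'=A_0$. Let $S_A$ be the node set of $A$ and its descendants. Put
$$
Z_A\phi=\mathbf 1_A(\phi-\pi_A\phi)+\mathbf 1_{S_A}(\pi_A\phi-\pi_{A'}\phi).
$$
Then $Z_Aq=0$ for quadratic $q$, and telescoping gives $\pi_{A_0}+\sum_AZ_A=I$. Define
$$
E^\sharp=\pi_{A_0}^*E\pi_{A_0}+\sum_A\big(Z_A^*E\pi_A+\pi_A^*EZ_A\big).
$$
The term indexed by $A$ involves only nodes of $A\cup A'$. For quadratic $q$, one has $E^\sharp q=(\pi_{A_0}+\sum_AZ_A)^*Eq=Eq$. The bound follows from $|S|\le C\ell^p$. ∎

In particular, $E^\sharp$ has zero row sums. Subtracting a Taylor polynomial shows that
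$$
(E-E^\sharp)u\text{ has sum zero and entries at most }C\ell^C|E|_\infty h^3\|u\|_{C^3}.\tag{12}
$$

Residuals on a graph with node set $V$ are measured by the norm
$$
[r]\triangleq\inf\big\{h^{-4}|r_0|_\infty+h^{-3}|\Phi|_\infty:\ r=r_0+\operatorname{div}\Phi\big\}.
$$
If the degrees are bounded, then $|r|_\infty\le Ch^3[r]$.

**Proposition 2.** *There are positive constants $R,w_-,w_+$ and a graph $\Gamma$ on $V$ that contains all short pairs and has edges of length at most $\rho=Rh$. It carries weights in $[w_-,w_+]$ whose Laplacian matrix satisfies*
$$
[B_0u+h^2m\Delta_gu]\le C\|u\|_{C^4}.
$$

*Proof.* Let $k(t)$ be proportional to $\exp(-1/(1-t^2))\mathbf 1_{t<1}$, with $\int_{\mathbb R^p}k(|z|)z_1^2\,dz=2$. Let $T$ be the integral operator with kernel $k_\rho(x,y)=\rho^{-p-2}k(d_g(x,y)/\rho)$. In normal coordinates the volume density has no linear term, and odd terms integrate to zero. Hence
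$$
Tu-u\,T1=\Delta_gu+\mathcal O(\rho^2\|u\|_{C^4}),\qquad\|Tu\|_{C^4}\le C\rho^{-2}\|u\|_{C^4}.
$$

Let $\Pi$ be the $L^2$ projection onto cellwise cubic polynomials. It is bounded in the supremum norm on each cell, and $\|u-\Pi u\|_\infty\le Ch^4\|u\|_{C^4}$. Put
$$
\bar k=(\Pi\otimes\Pi)k_\rho,\qquad\bar w_{il}=h^{p+2}m_im_l\,\bar k(x_i,x_l).
$$
By (11),
$$
h^p\sum_lm_l\bar k(x_i,x_l)\,\Pi u(x_l)=\Pi T\Pi u(x_i).
$$
Each displayed $\Pi$ can be removed at a cost $\mathcal O(\rho^{-2}h^4\|u\|_{C^4})$. Apply this to $u$ and to $1$. For fixed $R$, the Laplacian matrix of $\bar w$ then maps $u$ to $-h^2m\Delta_gu+\mathcal O(h^4\|u\|_{C^4})$.

It remains to make the weights positive. Constants in the rest of the proof are independent of $R$. The difference $\bar k-k_\rho$ is at most $C$ times the oscillation of $k_\rho$ on the relevant pair of cells. On such a pair, $t=d_g/\rho$ varies by $\mathcal O(1/R)$.

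Let $\Gamma$ consist of the pairs with $t\le1-R^{-1/3}$. There the oscillation of $\log k$ is $\mathcal O(R^{-1/3})$. So for large $R$ the weight $\bar w$ is comparable to $R^{-p-2}k(t)>0$. In particular, short pairs have weight at least $C^{-1}R^{-p-2}$.

All other pairs have $|\bar w|\le C\exp(-R^{1/3}/4)$, and $\bar w=0$ beyond distance $\rho+4h$. For each such pair with $\bar w\neq0$, replace its Laplacian matrix $E$ by $E^\sharp$, using the cells that meet a minimizing geodesic between the two nodes. The total change on any short pair is at most $CR^C\exp(-R^{1/3}/4)$. For a large fixed $R$, this is less than half of its weight. By (12) and (F), the resulting residual has $[\cdot]$-norm $\mathcal O(\|u\|_{C^3})$. ∎

The graph $\Gamma$ is connected and has bounded degrees $d_i\ge2$. Let $B$ be its Laplacian matrix for any weights in $[w_-/2,2w_+]$.

Choose a node $i_A$ in each cell. Choose a partition of unity $\{\chi_A\}$, with $\chi_A$ supported within distance $h$ of $A$ and with gradient $\mathcal O(1/h)$. The interpolant $\mathcal I\phi=\sum_A\phi(i_A)\chi_A$ satisfies $\|\mathcal I\phi\|_{L^q}^q\le Ch^p\sum_i|\phi_i|^q$ for $q=1,2$. If $A(i)$ is the cell of $i$, then
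$$
h^{2-p}\|d\,\mathcal I\phi\|_{L^2}^2+\sum_i\sup_{A(i)}|\mathcal I\phi-\phi_i|^2\le C\langle B\phi,\phi\rangle .\tag{13}
$$

**Lemma 4.** *For $1\le t\le h^{-2}$,*
$$
e^{-tB}(i,k)\le Ct^{-p/2}\exp\big(-d_g(x_i,x_k)/(h\sqrt t)\big).
$$

*Proof.* Apply the Nash inequality on $\mathcal M$ to $\mathcal I\phi$. By (13) and $\langle B\phi,\phi\rangle\le C\|\phi\|_{\ell^1}^2$, this gives
$$
\|\phi\|_{\ell^2}^{2+4/p}\le C\big(\langle B\phi,\phi\rangle+h^2\|\phi\|_{\ell^2}^2\big)\|\phi\|_{\ell^1}^{4/p}.
$$
By [19, Theorem 3.25], this inequality implies, for every function $\psi$,
$$
e^{-tB}(i,k)\le Ct^{-p/2}\exp\Big(h^2t-|\psi_i-\psi_k|+Ct\max_l\sum_{l'}w_{ll'}\big(e^{|\psi_l-\psi_{l'}|}-1\big)^2\Big).
$$
Take $\psi=d_g(x_i,\cdot)/(h\sqrt t)$. ∎

## Appendix B. Rounding of the Weights

**Walls.** Triangulate $\mathcal M$ smoothly [20], and split each simplex into $p+1$ cubes. Then $\mathcal M$ is a finite union of bi-Lipschitz cubes with disjoint interiors. Put $j_*=\lfloor\frac12\log_2(1/h)\rfloor$. For $1\le j\le j_*$, let $\mathcal Q_j$ be the generation of dyadic subcubes with side in $(2^{j-1}h,2^jh]$.

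For $Q\in\mathcal Q_j$, let $S_Q$ be the node set of the cells that meet the $2\rho$-neighborhood of $\partial Q$. Define
$$
V_j=\bigcup_{Q\in\mathcal Q_j}S_Q,\qquad I_Q=(V\setminus V_j)\cap Q,\qquad V_0=V.
$$
The sets $V_j$ decrease, and the following properties hold.

- The cells of $S_Q$ are connected under adjacency, because $\partial Q$ is connected for $p\ge2$.
- Every neighbor of $I_Q$ lies in $I_Q\cup S_Q$. This set has diameter at most $C2^jh\le C\sqrt h$.
- For each $j$, a node lies in boundedly many of the sets $S_Q$.

Covering the cube boundaries by balls of radius $h$ gives, for $s\ge1$,
$$
\#\{i\in V_j:d_g(x,x_i)\le sh\}\le Cs^p(s^{-1}+2^{-j}),\qquad h^p|V_j|\le C2^{-j}.\tag{14}
$$
The *level* of a node is $\ell(i)=\max\{j:i\in V_j\}$. The level $\ell(e)$ of an edge is the smaller of the levels of its ends.

Put $\delta_j=\delta_02^{-\beta j}$. Write $\mathcal O_j(x)$ for a quantity bounded by $C2^{Cj}x$, where $C$ does not depend on $\delta_0$ or $\beta$. Only finitely many such estimates occur below. Fix $\beta\ge4$ large and then $\delta_0$ small, so that the sums $\sum_j\mathcal O_j(\delta_j)$ are as small as required. Note that $\delta_{j_*}\le Ch^2$.

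**Proposition 3.** *Suppose that every point of $[w_-/2,2w_+]$ is within $\delta_j$ of a set $\mathcal W_j$, for $0\le j\le j_*$. Then there exist*

- *weights $w_e\in\mathcal W_{\ell(e)}\cap[w_-/2,2w_+]$ on $\Gamma$, with Laplacian matrix $B$;*
- *masses $C^{-1}\le m_i\le C$ of total $h^{-p}$;*
- *a map $Ju(i)=\sum_ka_{ik}u(x_k)$, of range at most $C\sqrt h$, with*
$$
\sum_ka_{ik}=1,\qquad\sum_k|a_{ik}|\big(1+d_g(x_i,x_k)/h\big)^2\le C.\tag{15}
$$

*They have the following property. Whenever $\|u\|_{C^4}\le1$ and $f=-\Delta_gu$, there is a function $\tilde u$ on $V$ with*
$$
|\tilde u-Ju|_\infty\le Ch^2,\qquad[B\tilde u-h^2mJf]\le C.\tag{16}
$$

*Proof.* Start from Proposition 2, with $Ju=\tilde u=u$, and perform steps $j=0,\dots,j_*-1$. Before step $j$, all edges of level less than $j$ have their final weights, and $Ju=\tilde u=u$ on $V_j$. Write $r=B\tilde u-h^2mJf$.

It will be shown that step $j$ changes each of the following by $\mathcal O_j(\delta_j)$: the weights, the masses, the second sum in (15), $h^{-2}|\tilde u-Ju|_\infty$, and $[r]$. The constants in these estimates are uniform as long as the weights and masses stay within a factor two of their initial ranges, and the other three quantities have grown by at most one. The choice of $\beta$ and $\delta_0$ therefore closes the induction.

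*New weights.* Put $W=V_{j+1}$ and $I=V\setminus W$. Round each weight of level $j$ to a point of $\mathcal W_j$ within $\delta_j$, and call the resulting weights $\hat w$. Every modified edge meets $I$.

Let $H$ and $H'$ denote harmonic extension from $W$ for $w$ and $\hat w$. Let $G$ and $G'$ be the inverses of the corresponding Dirichlet matrices on $I$. All these operators split over the cubes $Q\in\mathcal Q_{j+1}$. The entries of $G$ and $G'$ are bounded by effective resistances to $W$, hence by $C|I_Q|$. The resolvent identity then shows that $G'-G$ and $D\triangleq H'-H$ have entries $\mathcal O_j(\delta_j)$. Also $D1=0$, and $D\phi$ vanishes on $W$.

Define a symmetric matrix $E_Q$ on $S_Q$ by
$$
\langle E_Q\phi,\phi\rangle=\sum_{e\text{ meeting }I_Q}\big(\hat w_e(\nabla H'\phi)^2-w_e(\nabla H\phi)^2\big).
$$
It has zero row sums and entries $\mathcal O_j(\delta_j)$. Let $B'$ be the Laplacian matrix of $\hat w$ minus $\sum_QE_Q^\sharp$. This correction affects only short pairs inside $W$, which are edges of level greater than $j$. Hence $H'$ and $G'$ are also the operators associated with $B'$, and
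$$
H'^*B'H'-H^*BH=\sum_Q(E_Q-E_Q^\sharp).\tag{17}
$$

*New masses and correctors.* Define
$$
m'=m-D^*m,\qquad J'u=Ju+D(u|_W).
$$
Since $D1=0$, the total mass and the first identity in (15) are preserved. The changes in $m$ and in the second sum of (15) are $\mathcal O_j(\delta_j)$.

Let $\tilde u'=u$ on $W$, and let $B'\tilde u'=h^2m'J'f+r$ on $I$. On $I$ one has $|B\tilde u|\le Ch^2$ and $B'\tilde u'=B\tilde u+h^2mDf$. Consequently, on $I$,
$$
(\tilde u'-J'u)-(\tilde u-Ju)=(G'-G)B\tilde u+h^2G'(mDf)=\mathcal O_j(\delta_jh^2).
$$

*New residual.* Put $r'=B'\tilde u'-h^2m'J'f$. The difference $r'-r$ is supported in $W$. For a function $\phi$ on $W$, harmonicity and (17) give
$$
\langle B'\tilde u',H'\phi\rangle-\langle B\tilde u,H\phi\rangle=\sum_Q\langle(E_Q-E_Q^\sharp)u,\phi\rangle .
$$
Substituting the definitions yields
$$
\langle r'-r,\phi\rangle=\sum_Q\langle(E_Q-E_Q^\sharp)u,\phi\rangle-\langle r,D\phi\rangle-h^2\big\langle m,\ Df\cdot H'\phi+Jf\cdot D\phi-D(f\phi)\big\rangle .
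$$
The right side splits into one linear functional of $\phi|_{S_Q}$ for each $Q$. Each of these functionals vanishes for $\phi=1$.

Each also has coefficients $\mathcal O_j(\delta_jh^3)$. For the first term this is (12). For the second it follows from $|r|\le Ch^3$. The third term is unchanged when a constant is subtracted from $f$, and after a suitable subtraction $f$ and $Jf$ are $\mathcal O_j(h)$ on $I_Q\cup S_Q$. Applying (F) on each $S_Q$ gives $[r'-r]=\mathcal O_j(\delta_j)$. This completes step $j$.

Finally, round the weights of level $j_*$ without any correction. Since $|\nabla\tilde u|\le Ch$ and $\delta_{j_*}\le Ch^2$, this adds the divergence of a flow of size $\mathcal O(h^3)$. ∎

From (15) and (16), every $f\in C^4(\mathcal M)$ satisfies
$$
|Jf|_\infty+h^{-1}|\nabla Jf|_\infty+h^{-2}|BJf|_\infty\le C\|f\|_{C^4}.\tag{18}
$$

## Appendix C. Realization by a Cubic Graph

### C.1 Hubs and ladders

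The *response* of a resistor network with terminals is the Schur complement of its Laplacian matrix onto the terminals. It is described by effective conductances $c_{ab}$ between pairs of terminals.

**Lemma 5.** *Given $d_{\max}$, there is a positive integer $\lambda$ with the following property. For each $2\le d\le d_{\max}$, some connected simple graph with unit resistances has the response of a star with $d$ legs of resistance $\lambda$. Its $d$ terminals have degree one, and its other nodes have degree two or three.*

*Proof.* Adding a *bridge* between terminals $a$ and $b$ increases $c_{ab}$ by the conductance of the bridge. Adding a *spike* at $a$ means attaching an edge of resistance $t$ whose free end becomes the terminal. With $s=\sum_bc_{ab}$, the star-mesh formula describes its effect:
$$
c_{ab}\mapsto\frac{c_{ab}}{1+ts},\qquad c_{bb'}\mapsto c_{bb'}+\frac{t\,c_{ab}c_{ab'}}{1+ts}.
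$$
The inverse map is the same formula with $-t$. For small rational $t$, it preserves rationality, positive entries, and zero entries $c_{ab}$.

The claim is that every positive rational family $(c_{ab})$ is the response of a connected simple network with rational resistances and the stated degrees. For $d=2$, use a single edge.

For $d>2$, first undo a small spike at every terminal. Then, for $b=2,\dots,d$, remove $c_{1b}$ entirely as a bridge and, if $b<d$, undo a small spike at terminal 1. What remains is an isolated terminal 1 and a positive rational family on the other terminals. Realize this family by induction, and redo the operations in reverse order. Each new interior node had degree at most one, and then receives one bridge and one spike. This proves the claim.

Apply it to $c_{ab}=1/d$, the response of the star with unit legs. Multiply all resistances by a common denominator $\lambda$, and replace each edge by a path of the resulting integer length. ∎

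These graphs are called *hubs*.

A *ladder* has two rails $a_0,\dots,a_\nu$ and $b_0,\dots,b_\nu$, with terminals $a_0$ and $b_0$. For $1\le s\le\nu$, the rail segments $a_{s-1}a_s$ and $b_{s-1}b_s$ are paths of a common length $l_s$. The rung $a_sb_s$ is a path of length 12.

**Lemma 6.** *Let $\varrho$ lie in a fixed compact subset of $[12,\infty)$, and let $\nu\ge1$. There is a ladder with $\nu$ rungs, at most $C\nu$ nodes, and effective resistance in $[\varrho,\varrho+24\cdot4^{-\nu}]$. Under a unit terminal voltage, the voltages $\theta_s$ across its rungs satisfy $\theta_1\ge C^{-1}$ and $1/4\le\theta_{s+1}/\theta_s\le3/4$.*

*Proof.* The map $\chi(x)=12x/(12+x)$ sends $[12,24]$ onto $[6,8]$. Put $y_0=\varrho$. Choose successively integers $l_s$ and numbers $y_s\in[12,24]$ with $y_{s-1}=2l_s+\chi(y_s)$. Then $2\le l_1\le C$, and $2\le l_s\le9$ for $s\ge2$.

The resistance $\varrho_s$ of the part beyond rung $s$ obeys the same recursion, with $\varrho_\nu=\infty$. Hence $\varrho_s\ge y_s$ and $\varrho_{\nu-1}-y_{\nu-1}\le6$. Since $0\le\chi'\le1/4$ on $[12,\infty)$, the bound on $\varrho_0$ follows. Finally, with $\theta_0=1$,
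$$
\theta_s/\theta_{s-1}=\chi(\varrho_s)/\big(2l_s+\chi(\varrho_s)\big),\qquad 6\le\chi(\varrho_s)\le12.\qquad∎
$$

### C.2 Assembly

Fix $\Lambda\ge2w_+(2\lambda+12)$. For $w\in[w_-/2,2w_+]$, apply Lemma 6 with $\varrho=\Lambda/w-2\lambda$ and $\nu_j=\nu_0(1+j)$ rungs. Let $\mathcal W_j$ be the set of resulting numbers $\Lambda/(2\lambda+\varrho_0)$. For a large fixed $\nu_0$, the hypothesis of Proposition 3 holds and $(3/4)^{\nu_j-1}\le\delta_j$. From now on, $B$, $m$ and $J$ are those of Proposition 3.

Replace each node $i$ of $\Gamma$ by a hub with $d_i$ terminals, called its *ports*. Replace each edge by the ladder that realizes its weight, and identify the ladder terminals with the corresponding ports. All nodes now have degree two or three.

To each node of degree two, attach a *pendant*. This is a connected simple cubic graph with one edge subdivided, attached by a new edge at the subdividing node. A pendant can have any odd size at least five. The sizes will be bounded; they are chosen in Section C.3.

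The result is a simple connected cubic graph $\mathcal G$. Let $\mathsf B$ be its Laplacian matrix with unit weights. Assign each node $v$ of $\mathcal G$ to a node $i(v)\in V$, namely the node of its hub or one end of the edge of its ladder. A pendant is assigned like its attachment point. At most $C(1+\ell(i))$ nodes are assigned to $i$.

For comparison, let $\mathcal G_\star$ be the network with the same ladders, no pendants, and each hub replaced by the equivalent star with center $i\in V$. Let $\mathsf S$ be the operator that shares a value at $i$ equally among the ports of $i$.

A function $\xi$ on $\mathcal G_\star$ defines a function $\xi^\circ$ on $\mathcal G$: keep its values on the ladders, extend it harmonically into the hubs, and make it constant on each pendant. The current from a port $a$ into its hub is then $(\xi_a-\bar\xi)/\lambda$, where $\bar\xi$ is the average over the ports of the hub. In the star it is $(\xi_a-\xi_i)/\lambda$. Therefore $\mathsf B\xi^\circ$ equals the Laplacian of $\xi$ on $\mathcal G_\star$, with $\mathsf S$ applied to its values at the centers.

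For $\phi$ on $V$, extend $\phi$ harmonically to $\mathcal G_\star$, apply ${}^\circ$, and call the result $\mathsf H\phi$. The value $\mathsf H\phi(v)$ is a convex combination of the values of $\phi$ at $i(v)$ and its neighbors. At the port of $i$ on the edge $ik$, it equals $\phi_i+\frac{\lambda w_{ik}}{\Lambda}(\phi_k-\phi_i)$. Hence
$$
\Lambda\,\mathsf B\mathsf H=\mathsf SB,\qquad\mathsf S^*\mathsf H\phi(i)=\phi_i-\frac{\lambda}{\Lambda d_i}B\phi(i).\tag{19}
$$

**Lemma 7.** *If the pendant sizes are bounded, then $\mathbf 1=\mathsf S\mathsf H^*\mathbf 1+\mathsf B\xi$ on $\mathcal G$, where $|\xi(v)|\le C(1+\ell(i(v)))^2$.*

*Proof.* Let $\xi_1$ vanish on the ladders and solve $\mathsf B\xi_1=1$ elsewhere. It is bounded, because the components off the ladders have bounded size. So $\mu=\mathbf 1-\mathsf B\xi_1$ is bounded and supported on the ladders. By (19), $\mathsf H^*\mu=\mathsf H^*\mathbf 1$.

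On $\mathcal G_\star$, let $\xi_2$ vanish on $V$ and have Laplacian $\mu$ on the ladders. Its Laplacian on $V$ is then $-\mathsf H^*\mu$. On a ladder of level $j$, one has $|\xi_2|\le C\nu_j^2$. Take $\xi=\xi_1+\xi_2^\circ$. ∎

### C.3 Balancing the masses

**Proposition 4.** *There is a constant $\kappa$ such that, if $N$ is large and even and $Nh^p=\kappa$, then bounded pendant sizes can be chosen so that $\mathcal G$ has $N$ nodes and*
$$
\mathsf H^*\mathbf 1=\kappa m+B\psi+\mathcal O(h^2),\qquad h^p\sum_i\psi_i^4\le C,\qquad|\psi|_\infty\le C(\log N)^8 .
$$
*The error term is uniform over $V$.*

*Proof.* Enlarging the pendant at $v$ by $z$ nodes adds $z\,\mathsf H^*\mathbf 1_{\{v\}}$ to $\mathsf H^*\mathbf 1$.

*Fine adjustments.* Consider the ladder of an edge $ik$ of level $j$. Choose two adjacent interior nodes on rung $s$. Moving two nodes from the pendant of one to the pendant of the other changes $\mathsf H^*\mathbf 1$ by $\pm\tau_s(\mathbf 1_{\{i\}}-\mathbf 1_{\{k\}})$. By Lemma 6,
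$$
C^{-1}\le\tau_1\le1,\qquad\tfrac14\le\tau_{s+1}/\tau_s\le\tfrac34,\qquad\tau_{\nu_j}\le\delta_j .
$$
Greedy expansion approximates any number in $[-7,7]$ within $\delta_j$ by a sum $\sum_sk_s\tau_s$, with integers $|k_s|\le k_*$ for a constant $k_*$. Give every pendant the initial size $5+2k_*$, so that all these moves are available.

*Spreading the excess.* With the initial sizes, let $N'$ be the number of nodes and put $e=\mathsf H^*\mathbf 1$. The number $N'$ is even, and $0\le e_i\le C(1+\ell(i))$. Let $e^j$ be the restriction of $e$ to level $j$, let $t_j=(1+j)^6$, and define
$$
\bar e=\sum_j\exp(-t_jB)\,e^j,\qquad\psi_1=\sum_j\int_0^{t_j}\exp(-tB)\,e^j\,dt .
$$
Then $e=\bar e+B\psi_1$. Lemma 4 and (14) give
$$
|\bar e|_\infty\le C\sum_j(1+j)\big(t_j^{-1/2}+2^{-j}\big)\le C.
$$
The semigroup is a contraction on every $\ell^q$. Therefore
$$
\Big(h^p\sum_i\psi_1(i)^4\Big)^{1/4}\le C\sum_j(1+j)^72^{-j/4}\le C,\qquad|\psi_1|_\infty\le C(1+j_*)^8 .
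$$
Fix $\kappa$ so large that $\pi\triangleq\kappa m-\bar e\ge0$. Its total is the even integer $N-N'$.

*Integer sizes.* Work from the leaves to the root of a spanning tree of $\Gamma$. At each node, round the current value of $\pi$ down to an even integer and pass the remainder to the parent. This gives bounded even integers $\pi'_i\ge0$, and $\pi'-\pi$ is the divergence of a flow bounded by 2.

Split $\pi_i'$ among the ports of $i$ into even integers $z_a\ge0$ with $|z-\mathsf S\pi'|_\infty\le2$. Enlarge the pendants at the ports accordingly. The graph now has $N$ nodes.

By (19), $\mathsf H^*\mathsf S\pi'=\pi'+B\psi_2$ with $\psi_2$ bounded. The function $z-\mathsf S\pi'$ sums to zero on each hub. So the formula for the port values shows that $\mathsf H^*(z-\mathsf S\pi')$ is the divergence of a flow bounded by 4. Thus
$$
\mathsf H^*\mathbf 1=\kappa m+B(\psi_1+\psi_2)+\operatorname{div}\Phi,\qquad|\Phi|_\infty\le6 .
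$$

*Removing the flow.* For $j=0,\dots,j_*-1$ in turn, use the fine adjustments to cancel $\Phi$ on the edges of level $j$, up to a remainder of size $\delta_j$. For $Q\in\mathcal Q_{j+1}$, let $\zeta_Q$ be the divergence of this remainder on the edges that meet $I_Q$.

Let $\psi_Q$ be supported in $I_Q$ and solve $B\psi_Q=\zeta_Q$ there. Then $\psi_Q=\mathcal O_j(\delta_j)$. The function $\zeta_Q-B\psi_Q$ has sum zero and is supported in $S_Q$. By (F), it is the divergence of a flow of size $\mathcal O_j(\delta_j)$ on edges of level greater than $j$. Replace the remainder in $\Phi$ by this flow, and add $\psi_Q$ to the potential $\psi_1+\psi_2$.

By the choice of $\beta$ and $\delta_0$, the bound $|\Phi|_\infty\le7$ persists, and the added potentials have a bounded sum. A last adjustment at level $j_*$ leaves a flow of size $\delta_{j_*}\le Ch^2$. ∎

## Appendix D. Proof of Theorem 1 and Lemma 1

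Given a large even $N$, take $h=(\kappa/N)^{1/p}$ and $\mathcal G^N=\mathcal G$. Put $c_*=\Lambda\kappa^{1-2/p}$, so that $-\mathbf L_N=\kappa\Lambda h^{-2}\mathsf B$.

Lemma 7, Proposition 4 and (19) give
$$
\mathbf 1=\kappa\,\mathsf Sm+\mathsf B\Psi+\mathcal O(h^2),\qquad\Psi=\Lambda\mathsf H\psi+\xi .\tag{20}
$$
By (14), $h^p\sum_i(1+\ell(i))^q\le C_q$ for every $q$. The Cauchy–Schwarz inequality therefore yields $\|\Psi\|_N\le C$. Also $|\Psi|_\infty\le C(\log N)^8$.

**Positions.** Write $\mathsf HJu(v)=\sum_ka_{vk}u(x_k)$. These coefficients satisfy (15) around the point $x=x_{i(v)}$. Define
$$
\alpha_v=\exp_x\Big(\sum_ka_{vk}\exp_x^{-1}x_k\Big).
$$
Then $d_g(\alpha_v,x_{i(v)})\le Ch$, so all edges have length $\mathcal O(h)$. Taylor's formula gives
$$
|\mathsf HJu-P_Nu|_\infty\le Ch^2\|u\|_{C^2}.\tag{21}
$$
Moving the points by less than $h^2$ makes them distinct and preserves these bounds.

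**Resolvent.** Let $\|u\|_{C^6}\le1$ and $f=-\Delta_gu$. Let $\tilde u$ be given by Proposition 3, with residual $r$. Put
$$
F=\mathsf HJf,\qquad U=\mathsf H\tilde u+\frac{h^2}{\kappa\Lambda}\Psi F .
$$
By (18) and (19), $|F|\le C$, $|\nabla F|\le Ch$ and $|\mathsf BF|\le Ch^2$. By (16) and (21), both $\|U-P_Nu\|_N$ and $\|F-P_Nf\|_N$ are $\mathcal O(h^2)$. Equations (19) and (20) give
$$
-\mathbf L_NU-F=\kappa\big(\mathsf S(mJf)-F\,\mathsf Sm\big)+\kappa h^{-2}\mathsf Sr+\big(\mathsf B(\Psi F)-F\,\mathsf B\Psi\big)+\mathcal O(h^2).
$$

Pair this identity with a function $\phi$ satisfying $\|\phi\|_{N,1}\le1$. Then $N^{-1}\sum_e|\nabla\phi|^2\le Ch^2$. Each of the three terms contributes $\mathcal O(h^2)$ to the pairing $\langle\cdot,\phi\rangle_N$, for the following reasons.

1. The first term is supported on the ports and is $\mathcal O(h)$ there. Its sum over the ports of one hub is $\mathcal O(h^2)$, by (18) and (19). Since hubs have bounded size, it contributes at most $CN^{-1}\big(h\sum_e|\nabla\phi|+h^2\sum_v|\phi|\big)$.
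2. The increment of $\mathsf S^*\phi$ along an edge of $\Gamma$ is at most the sum of $|\nabla\phi|$ over the corresponding ladder and its two hubs. Each edge of $\mathcal G$ is counted boundedly many times. Since $[r]\le C$, the second term obeys the same bound as the first.
3. The third term contributes
$$
\frac1N\sum_v\Psi_v\Big(\sum_{v'\sim v}(F_v-F_{v'})(\phi_v-\phi_{v'})-\phi_v\,\mathsf BF(v)\Big),
$$
which is at most $Ch^2\|\Psi\|_N$ in absolute value.

Thus $(I-\mathbf L_N)U-P_N(u-\Delta_gu)$ is $\mathcal O(h^2)$ in the norm dual to $\|\cdot\|_{N,1}$. It follows that
$$
\|\mathbf R_NP_N(u-\Delta_gu)-P_Nu\|_N\le Ch^2\|u\|_{C^6}.
$$
The Schauder bound $\|\mathbf Rf\|_{C^6}\le C\|f\|_{C^5}$ now gives (1). Since $\mathbf R_N$ preserves averages, the same estimate shows that the average of $P_N\Delta_gu$ is $\mathcal O(h^2\|u\|_{C^6})$. Solving $\Delta_gu=f-\int f$ gives (2).

**Diagonal of the resolvent.** Hubs have bounded size and ladders have bounded effective resistance. Hence
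$$
\langle B\mathsf S^*\phi,\mathsf S^*\phi\rangle\le C\langle\mathsf B\phi,\phi\rangle .\tag{22}
$$
The function $t\mapsto e^{-tB}(i,i)$ is nonincreasing and at most one. So Lemma 4 and $p\ge2$ give $(h^2+B)^{-1}(i,i)\le C\log N$.

Each node $v$ is joined to the ports of $i(v)$ by paths with $\mathcal O(\log N)$ edges. Together with (22), this yields
$$
\phi(v)^2\le C\log N\,\big(h^2\langle\phi,\phi\rangle+\langle\mathsf B\phi,\phi\rangle\big)\qquad\text{for all }\phi .
$$
Equivalently, $\mathbf R_N(v,v)\le Ch^2\log N$.

**Compactness.** Pair (20) with $\phi^2$, and use $N^{-1}\sum_v|\mathsf B(\phi^2)|\le Ch\|\phi\|_{N,1}^2$. This gives
$$
\|\phi\|_N^2\le Ch^p\sum_i(\mathsf S^*\phi)_i^2+Ch(\log N)^8\|\phi\|_{N,1}^2 .\tag{23}
$$

Let $\|\phi\|_{N,1}\le1$. By (13) and (22), the function $\mathcal I\mathsf S^*\phi$ is bounded in $H^1(\mathcal M)$. Its projection $y$ onto $\operatorname{span}\{\varphi_l:l<k\}$ is therefore within $C\lambda_k^{-1/2}$ of it in $L^2$. Since the edges have length $\mathcal O(h)$, one has $\|P_Ny\|_{N,1}\le C_k$.

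Apply (23) to $\phi-P_Ny$ and use (13) again. The result is
$$
\|\phi-P_Ny\|_N^2\le C\lambda_k^{-1}+C_kh(\log N)^8 .
$$
This proves (3) and completes the proof of Lemma 1.

**Eigenvalues.** Fix $k$, and let $n>k$. By (1) and (2), the vectors $P_N\varphi_l$ with $l<n$ are orthonormal up to $\mathcal O(h^2)$, and
$$
\mathbf R_NP_N\varphi_l=(1+\lambda_l)^{-1}P_N\varphi_l+\mathcal O(h^2).
$$
Split the space into their span and its orthogonal complement. Up to $\mathcal O(h^2)$ in operator norm, the symmetric matrix $\mathbf R_N$ is block diagonal, with a first block whose eigenvalues are $(1+\lambda_l)^{-1}$, $l<n$.

Since $\|\mathbf R_N\phi\|_{N,1}\le\|\phi\|_N$, estimate (3) bounds the norm of the second block by $C\lambda_n^{-1/2}+o(1)$. Choose $n$ so that this is less than $\frac12(1+\lambda_k)^{-1}$ for large $N$. Weyl's inequality then gives
$$
(1+\lambda_k^N)^{-1}=(1+\lambda_k)^{-1}+\mathcal O(h^2),
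$$
which completes the proof of Theorem 1. ∎
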